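# THE ROOT CAUSE OF A BURST IN A CYCLIC HAWKES PROCESS FOLLOWS THE REPLICATOR EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A window count records how many events occurred but hides which of them started the cascade. We ask which event type is responsible when one window of a cyclic exponential Hawkes process contains a large number $n$ of events. The answer is governed by the game whose payoff matrix is the excitation matrix. If every type has a parent, any limit of the root-cause shares is a symmetric Nash equilibrium of this game, weighted by the entrance intensities. For graphs with a self-loop at every type, and for directed cycles, we determine each share and the probability of $n$ events up to constant factors. Both are read from one perturbed replicator orbit at time $\log n$. The limit need not exist. On a directed triangle with self-loops, under an explicit inequality, one type accounts for almost the whole burst at most sizes, and this type rotates forever with $\log\log n$. For directed cycles without self-loops, convergence for all parameters holds exactly when the length is at most four.

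## 1 INTRODUCTION

Finding the origin of an alarm storm or a trading burst is a basic use of causal models for event data. In a multivariate Hawkes process, each event in a window descends from a unique root event in that window (Hawkes & Oakes, 1974). When only counts are recorded, these roots must be inferred from the model.

Anonymous (2027) study such counts for excitation graphs with self-loops and directed cycles. They express the probability generating functional (PGFL) of a window through an ODE, and recover the graph from its behavior along negative coordinate axes. We use their ODE on the positive axis to ask a different question. *Given that a window contains $n$ events, what fraction descends from roots of each type when $n$ is large?*

One might expect these fractions to converge and to favor the types with the most descendants on average. We show instead that their only possible limits are Nash equilibria, and that feedback can prevent convergence altogether.

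The main difficulty is that the generating function need not have a power-law singularity, so there is no local expansion to which singularity analysis could be applied. We estimate its coefficients directly, using monotonicity of the ODE and a compactness argument for complex solutions.

The paper makes three contributions.

1. We connect large counts to the replicator equation and characterize the possible limits of the root-cause shares as Nash equilibria (Theorems 1 and 2).
2. We prove two-sided estimates for the count probabilities and the shares at every large $n$, without assuming that the dynamics converge (Theorem 3).
3. We prove perpetual rotation for triangles with self-loops, and a sharp threshold in the length of a directed cycle (Theorems 4 and 5).

To our knowledge, earlier tail results for multitype Hawkes processes give exponential bounds, concern long horizons, or assume heavy-tailed excitation. They do not determine the polynomial factor in a fixed window or the origin of the burst. Appendix A discusses them and credits the ideas we borrow.

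## 2 PRELIMINARIES

Let $V=\{1,\dots,d\}$. A type-$u$ event excites type $v$ through the kernel $\alpha_{uv}e^{-\beta t}$, where $A=(\alpha_{uv})\ge0$ and $\beta>0$. The baselines are $\mu_v>0$. The graph contains $u\to v$ when $\alpha_{uv}>0$.

**Definition 1 (Window Model).** Fix a window $(0,\Delta]$ and an entrance state $X\ge0$, which records earlier excitation. Empty history is $X=0$. Type-$v$ roots arrive as independent Poisson processes of rate
$$\nu_v(t)=\mu_v+(A^\top X)_ve^{-\beta t}.$$
Each root starts an independent Hawkes cluster. We write $\nu_v=\nu_v(0)$ for the entrance intensity.

**Definition 2 (Root-Cause Share).** Let $Y^{(v)}$ count the events in the window, of any type, that belong to clusters with a type-$v$ root. Put
$$Y=\sum_vY^{(v)},\qquad p_n=\Pr(Y=n),\qquad \pi_n(v)=\tfrac1n\,\mathbb E\big[Y^{(v)}\mid Y=n\big].$$

**Assumption 1 (Feedback).** Every type has a parent, possibly itself.

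This assumption is in force throughout. It covers every strongly connected graph with at least one edge. No stability condition is needed in a finite window.

Vector inequalities are coordinatewise, and $\|\cdot\|$ is the $\ell^1$ norm. Positive constants $c,C$ may depend on the model and change between lines. We write $f\asymp g$ when $cg\le f\le Cg$ in the limit considered.

## 3 ROOT-CAUSE ATTRIBUTION

### 3.1 PGFL and the Critical Orbit

Let $F_v(s;q)$ be the generating function of the size of a type-$v$ cluster with time $s$ remaining. Theorem 2 of Anonymous (2027), with all arguments equal to $q\in[0,1]$, gives
$$\partial_sU=-\beta U+F-\mathbf 1,\qquad F_v=q\,e^{(AU)_v},\qquad U(0;q)=0. \tag{1}$$
The $Y^{(v)}$ are independent and compound Poisson. Integrating $F_v-1$ against the root rate gives
$$\ell_v(q):=\log\mathbb E\,q^{Y^{(v)}}=\nu_vU_v(\Delta;q)+\beta\mu_v\int_0^\Delta U_v(s;q)\,ds. \tag{2}$$
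Write $\ell=\sum_v\ell_v$ and $G(q)=\mathbb E\,q^Y=e^{\ell(q)}$.

**Theorem 1 (Critical Orbit).** *There is a unique $\rho>1$ for which the solution of (1) blows up at $s=\Delta$. It is the radius of convergence of $G$. For $\tau\ge-\log\Delta$, define*
$$a(\tau)=e^{-\tau}F(\Delta-e^{-\tau};\rho),\qquad x(\tau)=a(\tau)/\|a(\tau)\|.$$
*For large $\tau$, we have $c\le\|a(\tau)\|\le C\tau$ and*
$$(\log a_v)'=(Aa)_v-1+O(\tau e^{-\tau}). \tag{3}$$
*If every type has a self-loop, then $a$ is bounded.*

Equation (3) implies
$$x_v'=\|a\|\,x_v\big[(Ax)_v-x^\top Ax\big]+O(\tau e^{-\tau}).$$
Up to a time change and an integrable error, this is the replicator equation with payoff matrix $A$.

### 3.2 Motivating Example

The following heuristic explains why a game appears. The proofs do not use it.

**One dominant type.** Put $\epsilon=\Delta-s$, and suppose that a self-exciting type $v$ dominates (1). Then $F_v\approx1/(\alpha_{vv}\epsilon)$ and $U_v\approx\alpha_{vv}^{-1}\log(1/\epsilon)$.

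**Takeover by a parent.** For a parent $u$ of $v$, the function $F_u$ then grows like $\epsilon^{-\alpha_{uv}/\alpha_{vv}}$. It overtakes $F_v$ if $\alpha_{uv}>\alpha_{vv}$. Thus $v$ can remain dominant only if it is a best reply to itself. On a directed cycle, each type may be overtaken by its parent in turn.

### 3.3 Asymptotics of Large Counts

Call a nonzero vector $a^\star\ge0$ an *equilibrium* if $Aa^\star\le\mathbf 1$, with equality in every coordinate where $a_v^\star>0$. After normalization, these vectors are exactly the symmetric Nash equilibria of the two-player game $(A,A^\top)$.

**Theorem 2 (Limiting Shares Are Nash Equilibria).** *If $\pi_n\to\pi$, then there is an equilibrium $a^\star$ such that*
$$\pi(v)=\nu_va_v^\star/\kappa,\qquad \kappa=\nu^\top a^\star. \tag{4}$$
*Moreover, $G(q)=(\rho-q)^{-\kappa+o(1)}$ as $q\uparrow\rho$.*

The set of equilibria depends only on $A$. The next theorem describes each large count whether or not a limit exists.

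**Theorem 3 (Local Asymptotics).** *Suppose that $a$ is bounded.*

*(i) As $n\to\infty$,*
$$p_n\asymp\frac{\rho^{-n}}{n}\exp\Big\{\int_{-\log\Delta}^{\log n}\nu^\top a(\tau)\,d\tau\Big\},\qquad \pi_n(v)\asymp a_v(\log n). \tag{5}$$

*(ii) Suppose also that one of the following holds:*

- *all entries of $A$ are positive;*
- *$\inf_\tau a_v(\tau)>0$ for every $v$, and some type is reachable from all types.*

*Then $\pi_n$ converges if and only if $x(\tau)$ converges. In that case $a(\tau)$ tends to the equilibrium in (4), and $p_n\rho^n$ is regularly varying with index $\kappa-1$.*

## 4 CYCLIC GRAPHS

Consider the triangle $1\to2\to3\to1$ with a self-loop at each type and no other edges. With indices modulo three, set
$$\theta_v=\frac{\alpha_{v-1,v}}{\alpha_{vv}}-1,\qquad \kappa_v=\frac{\nu_v}{\alpha_{vv}}.$$
Define the effective tail exponent $\kappa(n)$ by $p_n=\rho^{-n}n^{\kappa(n)-1}$.

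**Theorem 4 (Rotation of the Root Cause).** *Assume that all $\theta_v>0$, and put $R=1/(\theta_1\theta_2\theta_3)$. If $R<1$, or if the row sums of $A$ are all equal, then $\pi_n$ converges.*

*Suppose that $R>1$ and the row sums are not all equal. Then the following hold for every $\Delta$ outside an exceptional set. This set depends only on $(A,\beta)$ and is finite in each bounded interval.*

*(i) There are thresholds $n_j\uparrow\infty$ and types $v_j$ with*
$$v_{j+1}=v_j-1,\qquad \log n_{j+3}/\log n_j\to R,$$
*such that*
$$\pi_n(v_j)\ge1-C(n_j/n)^c-C(n/n_{j+1})^c\qquad\text{for }n_j\le n\le n_{j+1}.$$

*(ii) The set of limit points of $\kappa(n)$ is $[\min_v\bar\kappa_v,\max_v\bar\kappa_v]$, where*
$$\bar\kappa_v=\frac{\kappa_v+\theta_v\kappa_{v+1}+\theta_v\theta_{v+1}\kappa_{v+2}}{1+\theta_v+\theta_v\theta_{v+1}}.$$
*This interval is a single point only when $\kappa_1=\kappa_2=\kappa_3$.*

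For example, take the subcritical model
$$A=\begin{pmatrix}2&6&0\\0&4&3\\3&0&2\end{pmatrix},\qquad\beta=10,\qquad\mu=\mathbf 1,\qquad X=0,$$
with a nonexceptional $\Delta$. Here every $\theta_v=1/2$, and the proof gives $n_{j+1}=n_j^{2+o(1)}$. Away from the thresholds, squaring the size of a burst moves its root cause one step backward around the triangle. The exponent $\kappa(n)$ sweeps through $[5/14,13/28]$ forever.

The last theorem shows that some simpler forms of feedback always settle, and that long cycles need not.

**Theorem 5 (Convergent Classes and the Cycle Threshold).**

*(i) The shares converge if $d=2$ and the graph is connected. They also converge if $A$ is symmetric, with positive entries and nonzero principal minors.*

*(ii) If the graph is a directed cycle of length $d\ge2$ without self-loops, then*
$$p_n\asymp\rho^{-n}n^{\kappa-1},\qquad \kappa=\sum_v\frac{\nu_v}{\alpha_{v-1,v}},\qquad\pi_n(v)\asymp1.$$

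*(iii) For such a cycle with $d\le4$, we have $\pi_n(v)\to\nu_v/(\kappa\alpha_{v-1,v})$ for all parameters. For every $d\ge5$ and $\beta>0$, there is a nonempty open set of edge weights and window widths on which $\pi_n$ does not converge.*

## 5 CONCLUSION

In a cyclic Hawkes process, the likely origin of a burst can keep changing with its size, even when all parameters are known. The logarithm of the count acts as time in the replicator equation of the excitation matrix.

Our results condition on the entrance state and do not cover the stationary marginal law. Theorem 2 holds under Assumption 1 alone, while Theorem 3 needs a bounded critical orbit. We verify boundedness when every type has a self-loop and for the classes in Theorem 5. Local estimates for other sparse graphs remain open.

## A RELATED WORK

**Tails of Hawkes counts.** The closest light-tailed results we know are the exponential tail estimates of Leblanc (2025) for multitype Poisson branching and Hawkes processes. Bordenave & Torrisi (2007) prove large deviation principles as the horizon grows. Karim et al. (2021) and Blanchet et al. (2025) obtain multivariate tail asymptotics under heavy-tailed excitation. In our setting the horizon is fixed and the excitation is deterministic, and (5) matches upper and lower bounds up to constants.

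**Conditioning on size.** Daw (2022) and Daw & Goel (2026) describe the event times of a one-type cluster given its total size. We condition on a window count and study the competition between root types.

**Replicator dynamics.** The behavior of the unperturbed replicator equations used here is classical. Attracting three-species heteroclinic cycles go back to May & Leonard (1975), and the stability criterion for rock–paper–scissors games to Zeeman (1980). Gaunersdorfer & Hofbauer (1995) describe their nonconvergent time averages. Hofbauer & Sigmund (1998) present the Lyapunov functions we use, the link to Nash equilibria, and the hypercycle threshold between four and five species. Our contribution is to show that these dynamics govern individual probabilities of a linear Hawkes process. In a related spirit, Kyprianou et al. (2022) find replicator dynamics in a multitype coalescent coming down from infinity, assuming an evolutionarily stable state.

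**Coefficient asymptotics.** Our contour estimates are in the style of Flajolet & Odlyzko (1990). The compound Poisson recursion is standard for logarithmic combinatorial structures (Arratia et al., 2003). Lemma 3 is a case of the Tauberian theorem of de Haan & Stadtmüller (1985).

## B PROOFS OF THE MAIN THEORETICAL RESULTS

Write $W=\partial_sU$ and $D=q\partial_q$. For real $q\ge1$, let $T(q)\le\infty$ be the blow-up time of (1). The system is cooperative, so a subsolution that starts below a solution stays below it. In particular, $T$ is nonincreasing. We abbreviate
$$U^*(\epsilon)=U(\Delta-\epsilon;\rho),\qquad F^*(\epsilon)=F(\Delta-\epsilon;\rho).$$

### B.1 Proof of Theorem 1

**Lemma 1 (Real solutions).** *Fix $q_1>1$ and $S<\infty$, and put $\gamma=(1-1/q_1)e^{-\beta S}$. Let $q\ge q_1$, $s\le S$ and $s<T(q)$.*

*(a) We have $\gamma F\le W\le F$. Hence $U$ and $F$ increase in $s$, and $F\ge\mathbf 1$.*

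*(b) The ratios $r_v=DU_v/W_v$ satisfy $s\le r_v\le s/\gamma$.*

*(c) Suppose that $s+\epsilon\le\min\{S,T(q)\}$, $M\ge1$ and $\epsilon F(s)\ge e^{-M}\mathbf 1$. Then $\epsilon\|F(s)\|\le CM$, where $C$ depends only on $A$ and $\gamma$.*

*Proof.* (a) We have $\partial_sW_v=-\beta W_v+F_v(AW)_v$ and $W(0)=(q-1)\mathbf 1$. Thus $W>0$, $U\ge0$ and $W\le F$. The ratio $\phi=W_v/F_v$ starts at $1-1/q$ and satisfies
$$\partial_s\phi=-\beta\phi+(1-\phi)(AW)_v\ge-\beta\phi.$$

(b) Differentiating (1) gives $r(0)=0$ and
$$\partial_sr_v=\frac{F_v}{W_v}\Big[1+\sum_u\alpha_{vu}W_u(r_u-r_v)\Big]. \tag{B.1}$$
So $\min_vr_v$ grows at rate at least $1$, and $\max_vr_v$ at rate at most $1/\gamma$.

(c) Fix $v_0$, and let $v_{j+1}$ be a parent of $v_j$. Put $s_j=s+\frac\epsilon2(1-2^{-j})$ and $K_j=\epsilon F_{v_j}(s_j)$. Since $\partial_s\log F=AW$, part (a) gives
$$\log K_{j+1}\ge-M+c\,2^{-j}K_j.$$
If $K_0\ge CM$ with $C$ large, induction yields $K_j\ge4^jK_0$. This contradicts the finiteness of $F(s+\epsilon/2)$. □

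**Existence of $\rho$.** By (b), $U$ is nondecreasing along $t\mapsto(se^{-t},qe^{t-\delta})$ and nonincreasing along $t\mapsto(se^{-t/\gamma},qe^{t-\delta})$. For $\delta\ge0$, $s\le S$ and $qe^{-\delta}\ge q_1$, this gives
$$U(se^{-\delta/\gamma};q)\le U(s;qe^{-\delta})\le U(se^{-\delta};q). \tag{B.2}$$
In each inequality, existence of the larger side implies existence of the smaller, because $\|U\|\to\infty$ on leaving the open set $\{s<T(q)\}$.

When $T(q)<\infty$, taking $S>T(q)$ and $\delta$ small therefore gives
$$e^\delta T(q)\le T(qe^{-\delta})\le e^{\delta/\gamma}T(q).$$
Part (c), with $s=0$ and $M=1$, gives $T(q)=O(1/q)$ as $q\to\infty$. Hence $\{T<\infty\}$ is an interval $(q_0,\infty)$, on which $T$ is continuous and strictly decreasing. Lower semicontinuity of blow-up times gives $T(q)\to\infty$ as $q\downarrow q_0$. So $T(\rho)=\Delta$ has exactly one solution. By (B.2), for small $\delta$,
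$$U^*(C\delta)\le U(\Delta;\rho e^{-\delta})\le U^*(c\delta). \tag{B.3}$$

**The critical orbit.** Put $\epsilon=e^{-\tau}$. The inequality $\partial_s\|F\|\le C\|F\|^2$ and blow-up at $\Delta$ give $\|a\|\ge c$. Lemma 1(c) with $M=\tau$ gives $\|a\|\le C\tau$. Since every column of $A$ is nonzero,
$$\max_v(AU^*(\epsilon))_v=\tau+O(\log\tau),\qquad\|U^*(\epsilon)\|\asymp\tau. \tag{B.4}$$
Thus $W=F+O(\tau)$, and $(\log a_v)'=\epsilon(AW)_v-1$ gives (3).

Similarly, $-\partial_s\|F\|^{-1}=x^\top Ax+o(1)$. Integration up to $\Delta$ yields
$$\frac1{\|a(\tau)\|}=\int_0^\infty e^{-t}(x^\top Ax)(\tau+t)\,dt+o(1). \tag{B.5}$$
If every type has a self-loop, then $x^\top Ax\ge\min_v\alpha_{vv}/d>0$, so $a$ is bounded.

**The radius of convergence.** Let $q$ be complex with $|q|\le q'$, where $q'>1$. Then $\operatorname{Re}U(\cdot;q)$ is a subsolution of (1) with parameter $q'$. So the solution exists for $s<T(q')$ and satisfies $|F_v(s;q)|\le F_v(s;q')$. Consequently, (1) and (2) represent the generating functions throughout $|q|<\rho$. The Taylor coefficients of $U_v$ and $\ell_v$ are nonnegative, apart from their constant terms.

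By (B.4), $U^*$ is integrable. Hence
$$\ell_v(\rho e^{-\delta})=\nu_vU_v(\Delta;\rho e^{-\delta})+O(1). \tag{B.6}$$
Together with (B.3) and (B.4), this shows that $G(q)\to\infty$ as $q\uparrow\rho$. □

### B.2 Proof of Theorem 2

Independence of the $Y^{(v)}$ gives
$$\sum_nnp_n\pi_n(v)q^n=G(q)\,D\ell_v(q). \tag{B.7}$$
The sum of these series over $v$ diverges as $q\uparrow\rho$. So $\pi_n\to\pi$ implies $D\ell_v/D\ell\to\pi(v)$, and l'Hôpital's rule gives $\ell_v/\ell\to\pi(v)$.

By (B.6), the direction of $U(\Delta;\rho e^{-\delta})$ tends to that of $(\pi(v)/\nu_v)_v$. Equations (B.3) and (B.4) fix its size:
$$\frac{U(\Delta;\rho e^{-\delta})}{\log(1/\delta)}\to a^\star,\qquad\max_v(Aa^\star)_v=1.$$
This proves (4) and the estimate for $G$.

By (B.3), also $U^*(\epsilon)/\log(1/\epsilon)\to a^\star$. If $(Aa^\star)_v<1$, then $F_v^*(\epsilon)=\epsilon^{-(Aa^\star)_v+o(1)}$ is integrable. In that case $U_v^*$ is bounded and $a_v^\star=0$. Thus $a^\star$ is an equilibrium. □

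### B.3 Proof of Theorem 3, Part (i)

Assume that $a$ is bounded, so $\|F^*(\epsilon)\|\asymp1/\epsilon$. For each fixed $\lambda>0$, it follows that
$$U^*(\lambda\epsilon)=U^*(\epsilon)+O(1),\qquad F_v^*(\lambda\epsilon)\asymp F_v^*(\epsilon). \tag{B.8}$$
For small $\delta\ge0$, (B.2) also gives
$$\|F(s;\rho e^{-\delta})\|\le C/(\Delta-s+\delta). \tag{B.9}$$
The key step extends the last bound to complex arguments.

**Lemma 2 (Complex bound).** *If $\operatorname{Re}h>0$ and $|h|$ is small, then $\|F(s;\rho e^{-h})\|\le C/|h|$ for $0\le s\le\Delta$.*

*Proof.* Suppose the bound fails along $h_i\to0$. Put $\epsilon_i=|h_i|$, and pass to a subsequence with $h_i/\epsilon_i\to\omega$. Define
$$P^i(\sigma)=\epsilon_iF(\Delta-\epsilon_i\sigma;\rho),\qquad\Omega^i(\sigma)=\epsilon_iF(\Delta-\epsilon_i\sigma;\rho e^{-h_i}).$$
Then $|\Omega_v^i|\le P_v^i\le C/\sigma$, so we may assume $\sup_{[0,1]}\|\Omega^i\|\to\infty$.

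*Step 1: the limiting equation.* Both functions solve
$$-\partial_\sigma y_v=y_v\big[(Ay)_v-\epsilon_i(A(\mathbf 1+\beta U))_v\big],$$
with the corresponding $U$. We have $|U_v(s)|\le\int_0^s(|F_v|+1)$. So the last term in brackets is $O(\epsilon_i\log(1/\epsilon_i))$ for $\sigma\ge1$, and this remains true for $\sigma<1$ as long as $y$ stays bounded on $[\sigma,1]$.

Along a subsequence, $P^i$ and $\Omega^i$ therefore converge locally uniformly on $(0,\infty)$ to solutions $P$ and $\Omega$ of $-y_v'=y_v(Ay)_v$. Each $P_v$ is identically zero or everywhere positive. Call $v$ *active* in the second case. An active type has an active child, since otherwise $P_v$ would be constant, contrary to $P_v\le C/\sigma$.

*Step 2: $|\Omega_v(1)|<P_v(1)$ for every active $v$.* Suppose equality holds. The ratio $|\Omega_v|/P_v$ is at most one, and its logarithmic derivative is
$$\sum_u\alpha_{vu}(P_u-\operatorname{Re}\Omega_u)\ge0.$$
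So the ratio equals one on $[1,\infty)$, and $\Omega_u=P_u$ there for every child $u$ of $v$.

Take an active child $u$ and fix $\sigma\ge1$. Tilting and rescaling the cluster size gives random variables $Z_i\ge0$ with
$$\mathbb E\,e^{-zZ_i}=\frac{F_u(\Delta-\epsilon_i\sigma;\rho e^{-\epsilon_iz})}{F_u(\Delta-\epsilon_i\sigma;\rho)}.$$
By Lemma 1, $\mathbb EZ_i=\epsilon_i(1+(ADU)_u)\le\epsilon_i+C/\sigma$, so the $Z_i$ are tight. By (B.9) and $\Omega_u(\sigma)=P_u(\sigma)$, a subsequential limit $Z$ satisfies
$$\mathbb EZ\le\frac C\sigma,\qquad\mathbb E\,e^{-zZ}\le\frac{C}{zP_u(\sigma)}\quad(z>0),\qquad\mathbb E\,e^{-\omega Z}=1.$$
The second relation gives $Z>0$ almost surely. Since $\operatorname{Re}\omega\ge0$, the third gives $e^{-\omega Z}=1$ almost surely. As $|\omega|=1$, we get $Z\ge2\pi$. This contradicts the first relation for large $\sigma$.

*Step 3: comparison.* By Step 2, there is $c>0$ with $|\Omega_v(1)|\le P_v(1+c)$ for all $v$. As $\sigma$ decreases, $(|\Omega_v|)_v$ is a subsolution of the cooperative limiting equation. Hence $|\Omega_v(\sigma)|\le P_v(\sigma+c)$ on $(0,1]$. Thus $\Omega$ extends to $[0,1]$, and Gronwall's inequality gives $\Omega^i\to\Omega$ uniformly there. This is a contradiction. □

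**Lemma 3 (Tauberian estimate).** *Let $f(\delta)=\sum_{k\ge0}f_ke^{-k\delta}<\infty$ with $f_k\ge0$. If $f(\delta/2)\le Cf(\delta)$ for small $\delta$, then $\sum_{k\le n}f_k\asymp f(1/n)$.*

*Proof.* The partial sum is at most $ef(1/n)$. For a large fixed $K$ and $\delta=K/n$,
$$\sum_{k>n}f_ke^{-k\delta}\le e^{-K/2}f(\delta/2)\le f(\delta)/2.$$
So the partial sum is at least $f(K/n)/2\ge cf(1/n)$. □

Define $b_{v,k}\ge0$ by
$$B_v(h)=(D\ell_v)(\rho e^{-h})=\sum_{k\ge1}b_{v,k}e^{-kh}.$$

**Lemma 4 (Cluster coefficients).** *For large $k$ and $n$,*
$$b_{v,k}\le Ca_v(\log k),\qquad|b_{v,k}-b_{v,k-1}|\le C/k,\qquad\sum_{k\le n}b_{v,k}\asymp na_v(\log n).$$

*Proof.* Equation (2), Lemma 1, (B.3) and (B.8) give $B_v(\delta)\asymp F_v^*(\delta)$. Lemma 3 proves the third claim.

For the other two, let $\operatorname{Re}h>0$ with $\epsilon=|h|$ small. We first show that
$$|D^jU_v(s;\rho e^{-h})|\le C\epsilon^{1-j}F_v^*(\epsilon),\qquad j=1,2,3,\quad s\le\Delta. \tag{B.10}$$
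For $s\le\Delta-\epsilon$, use nonnegativity of the coefficients and $k^{j-1}\le C\epsilon^{1-j}e^{ck\epsilon}$. These bound the left side by $C\epsilon^{1-j}DU_v(s;\rho e^{c\epsilon})$. For small $c$, (B.2) gives $U(s;\rho e^{c\epsilon})\le U^*(\epsilon/2)$. Lemma 1 and (B.8) then give (B.10) in this range.

On $[\Delta-\epsilon,\Delta]$, put $y_j=D^j\log F_v$. Then
$$\partial_sD^jU_v=-\beta D^jU_v+F_v\big[(AD^jU)_v+R_j\big],$$
where $R_1=1$, $R_2=y_1^2$ and $R_3=3y_1y_2+y_1^3$. Lemma 2, Gronwall's inequality and induction on $j$ show that $R_j$ and $\|D^jU\|$ are $O(\epsilon^{-j})$. Lemma 2 also shows that $U$ changes by $O(1)$ on this interval, so $|F_v|\le CF_v^*(\epsilon)$ there. Integrating the displayed equation proves (B.10).

Next let $|q|=\rho$ with $q\ne\rho$. Since $\operatorname{Re}q<\rho$, we have $\operatorname{Re}U(s_1;q)\le U(s_1-c;\rho)$ for some small $s_1>c>0$. Comparison shows that the solution exists on all of $[0,\Delta]$. Thus $\ell_v$ is holomorphic near $q$.

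On the segment $\operatorname{Re}h=1/k$, $|\operatorname{Im}h|\le\pi$, we therefore have both
$$|B_v''(h)|\le CF_v^*(1/k)|h|^{-2}\qquad\text{and}\qquad|B_v''(h)|\le C|h|^{-3}.$$
Fourier inversion of $B_v''$ gives $k^2b_{v,k}\le CkF_v^*(1/k)$, which is the first claim. Inversion of $(1-e^{-h})B_v''$ gives $|k^2b_{v,k}-(k-1)^2b_{v,k-1}|\le Ck$, which implies the second. □

*Proof of Part (i).* Put $\tilde p_n=p_n\rho^n$, $b_k=\sum_vb_{v,k}$ and $\Gamma_n=\exp\{\nu^\top U^*(1/n)\}$. Equation (B.7) gives
$$n\tilde p_n\pi_n(v)=\sum_{k=1}^nb_{v,k}\tilde p_{n-k},\qquad n\tilde p_n=\sum_{k=1}^nb_k\tilde p_{n-k}. \tag{B.11}$$
By (B.3), (B.6), (B.8) and Lemma 3, we have $\sum_{m\le n}\tilde p_m\asymp\Gamma_n$. Since $b_k\le C$, it follows that $\tilde p_n\le C\Gamma_n/n$.

For the lower bound, use $\sum_{k\le N}b_k\ge cN$ and $b_k\le C$. For every large $N$, some $k_0\in[cN,N]$ then has $b_{k_0}\ge c$. The increment bound in Lemma 4 gives a fixed $\eta\in(0,1)$ such that $b_k\ge c$ whenever $|k-k_0|\le\eta k_0$.

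Take $N=\lfloor\eta n/10\rfloor$ and $j=\lceil n/k_0\rceil$, so that $10/\eta\le j\le C$. For $0\le m\le\eta n/10$, the number $(n-m)/j$ lies within $\eta k_0/5$ of $k_0$. Choose $j-1$ integers freely within $\eta k_0/(2j)$ of this number, and choose a last integer to make the sum $n-m$. This produces at least $cn^{j-1}$ tuples, all of whose entries lie within $\eta k_0$ of $k_0$. Iterating (B.11) $j$ times gives
$$\tilde p_n\ge\frac cn\sum_{m\le\eta n/10}\tilde p_m\ge\frac{c\,\Gamma_n}n.$$
By (1) and the integrability of $U^*$, we have $U^*(1/n)=\int_{-\log\Delta}^{\log n}a\,d\tau+O(1)$. The first estimate in (5) follows.

Finally, split the first sum in (B.11) at $n/2$. For $k\le n/2$ we have $\tilde p_{n-k}\asymp\tilde p_n$, so these terms have total order $n\tilde p_na_v(\log n)$ by Lemma 4. The remaining terms sum to at most
$$Ca_v(\log n)\sum_{m\le n}\tilde p_m\le Cn\tilde p_na_v(\log n).\qquad\square$$

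### B.4 Proof of Theorem 3, Part (ii)

*Step 1: the ratios $r_v$ have a common limit.* At $q=\rho$, equation (B.1) becomes
$$r_v'=\sum_uQ_{vu}(\tau)(r_u-r_v)+O(e^{-\tau}),\qquad Q_{vu}\asymp\alpha_{vu}a_u.$$
The rates are bounded, and the homogeneous equation propagates $r$ by stochastic matrices. Over each unit interval, this matrix has a column bounded below by a fixed positive constant. Under the second hypothesis, use the type reachable from all others. Under the first, use the type with the largest $a_u$ at the start of the interval, noting that $(\log a_u)'\ge-1$.

Thus $\max_vr_v-\min_vr_v$ contracts by a fixed factor in unit time, up to an error $O(e^{-\tau})$. Since $\min_vr_v$ is increasing and bounded, all $r_v(s;\rho)$ tend to one limit $r^\star>0$.

For $s_1\le s\le\Delta$, the proof of Lemma 1(b) gives
$$\min_ur_u(s_1;q)\le r_v(s;q)\le\max_ur_u(s_1;q)+(\Delta-s_1)/\gamma.$$
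By continuity in $q$ at fixed $s_1<\Delta$, we get $r_v(s;q)\to r^\star$ jointly as $s\uparrow\Delta$ and $q\uparrow\rho$.

*Step 2: changing $q$ is asymptotically a time shift.* Along the curve $(\Delta-r^\star t,\rho e^{t-\delta})$, $0\le t\le\delta$, the derivative of $U_v$ is $W_v(r_v-r^\star)$. By Step 1 and (B.9), this is $o(1/\delta)$. Hence $U(\Delta;\rho e^{-\delta})=U^*(r^\star\delta)+o(1)$. The integral in (2) contributes $O(\log(1/\delta))$ to $B_v(\delta)$, so
$$\delta B_v(\delta)=\nu_va_v\big(-\log(r^\star\delta)\big)+o(1). \tag{B.12}$$

*Step 3: the equivalence.* If $\pi_n$ converges, then so does $B_v/\sum_uB_u$, as in Section B.2. By (B.12), $x$ converges.

Conversely, suppose that $x$ converges. By (B.5) and boundedness, $a$ tends to a limit $a^\star$. Put $\kappa=\nu^\top a^\star$. By (B.12) and the Hardy–Littlewood Tauberian theorem, the Cesàro means of $b_{v,k}$ tend to $\nu_va_v^\star$. Since the increments are $O(1/k)$, the sequence itself has this limit.

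Put $S_n=\sum_{m<n}\tilde p_m$. Terms of (B.11) with bounded $k$ are $O(\tilde p_n)=o(S_n)$. Therefore
$$n\tilde p_n\pi_n(v)=(\nu_va_v^\star+o(1))S_n,$$
and $\pi_n$ converges to (4). Also $S_{n+1}/S_n=1+(\kappa+o(1))/n$. So $S_n$ is regularly varying with index $\kappa$, and $\tilde p_n\sim\kappa S_n/n$. □

### B.5 Proof of Theorem 4

We first introduce coordinates that are valid in any dimension. Put
$$t=\frac1d\sum_v\log F_v,\qquad \xi=\log F-t\mathbf 1.$$
For $q>q_0$, the variable $t$ increases from $\log q$ to infinity. Let a bar denote the mean of the coordinates. Equation (1) becomes $d\xi/dt=H/\bar H-\mathbf 1$, where
$$H=Ae^\xi-e^{-t}\big[A\mathbf 1+\beta\xi+\beta(t-\log q)\mathbf 1\big].$$
We write this as
$$\frac{d\xi}{dt}=f(\xi)+g(t,\xi,q),\qquad f(\xi)=\frac{Ae^\xi}{\overline{Ae^\xi}}-\mathbf 1,\qquad\xi(\log q)=0. \tag{B.13}$$
On a small complex neighborhood of any compact set of real $\xi$, both $g$ and $\partial_\xi g$ are $O((1+|t-\log q|)e^{-t})$ whenever this quantity is small. There $g$ is holomorphic in $(\xi,q)$. For large real $q$, the bound is $O(1/q)$ on all of $t\ge\log q$.

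*Step 1: a dichotomy.* By Theorem 1, $a$ is bounded. The variables $m_v=\alpha_{vv}a_v$ satisfy $\|m\|\asymp1$ and
$$(\log m_v)'=m_v+(1+\theta_{v+1})m_{v+1}-1+O(\tau e^{-\tau}). \tag{B.14}$$
Without the error term, this system has the positive rest point
$$m_v^\star=\frac{1+(1+\theta_{v+1})\theta_{v+2}}{1+\prod_u(1+\theta_u)}.$$

Let $R\ne1$ and $\varsigma=\operatorname{sign}(R-1)$. The equations $w_{v-1}=\theta_vw_v+\varsigma$ have the positive solution
$$w_{v-1}=\frac{1+\theta_v+\theta_v\theta_{v+1}}{|1-1/R|}.$$
Put $\Sigma=\sum_um_u/w_u$ and $y_v=m_v/(w_v\Sigma)$, and let $y^\star$ correspond to $m^\star$. Let $K$ be the matrix whose nonzero entries are $K_{vv}=w_v$ and $K_{v-1,v}=(1+\theta_v)w_v$. Then $Ky^\star$ is a multiple of $\mathbf 1$, and
$$(\log y_v)'=\Sigma\big[(Ky)_v-y^\top Ky\big]+O(\tau e^{-\tau}).$$
For $z$ with zero sum,
$$z^\top Kz=\sum_v(\theta_vw_v-w_{v-1})z_{v-1}z_v=\tfrac\varsigma2\|z\|_2^2.$$
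The relative entropy $\Phi=\sum_vy_v^\star\log(y_v^\star/y_v)\ge0$ therefore satisfies
$$\Phi'=\tfrac\varsigma2\,\Sigma\,\|y-y^\star\|_2^2+O(\tau e^{-\tau}). \tag{B.15}$$

If $\Phi$ has a finite limit, then $\|y-y^\star\|_2^2$ is integrable and Lipschitz, so $y\to y^\star$. Otherwise $R>1$ and $\Phi\to\infty$, so $\min_vm_v\to0$.

For $R<1$, Theorem 3(ii) now gives convergence of $\pi_n$. It also applies when the row sums are equal, since then $U_1=U_2=U_3$ and $x$ is constant.

*Step 2: the exceptional widths.* Assume that $R>1$ and the row sums are not all equal. Let $\xi^\star$ correspond to $m^\star$. Then $\xi^\star\ne0$, because $f(0)\ne0$.

The calculation of (B.15) shows that, along the flow of $f$ near $\xi^\star$, the function $\Phi$ increases at rate at least $c\|\xi-\xi^\star\|^2$. Its minimum at $\xi^\star$ is nondegenerate. So all eigenvalues of $J=f'(\xi^\star)$ on the zero-sum plane have positive real part.

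Consider the equation
$$\xi(t)=\xi^\star-\int_t^\infty e^{J(t-t')}\big[f(\xi)-J(\xi-\xi^\star)+g(t',\xi,q)\big]\,dt',\qquad t\ge t_0,$$
with $\xi=\xi(t')$ inside the integral. If $g$ and $\partial_\xi g$ are small for $t\ge t_0$, the right side is a contraction on continuous functions with values in a small complex ball around $\xi^\star$. Its fixed point $\xi^\dagger(t;q)$ is holomorphic in $q$, and
$$\|\xi^\dagger(t;q)-\xi^\star\|\le C\sup_{t'\ge t}\|g\|\to0.$$
Any solution that tends to $\xi^\star$ satisfies the same integral equation for large $t$. It therefore coincides with $\xi^\dagger$ for large $t$, and then on $[t_0,\infty)$ by uniqueness for the ODE.

Let $E$ be the set of $q>q_0$ for which the solution of (B.13) tends to $\xi^\star$. On any compact interval of $q$, one large $t_0$ works. There $E$ is the zero set of the real-analytic function $\xi(t_0;q)-\xi^\dagger(t_0;q)$.

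For large $q$ we may take $t_0=\log q$. Then $\xi^\dagger(t_0;q)=\xi^\star+O(1/q)\ne0$, so $q\notin E$. Hence $E$ is bounded above, and by the identity theorem it has no accumulation point in $(q_0,\infty)$. The exceptional set $T(E)$ is thus finite in each bounded interval. For every other $\Delta$, Step 1 gives $\min_vm_v\to0$.

*Step 3: the order of the leaders.* By (B.14),
$$\Big(\log\frac{m_{v-1}}{m_v}\Big)'=m_{v-1}+\theta_vm_v-(1+\theta_{v+1})m_{v+1}+o(1).$$
Since $\|m\|\ge c$, there is $\eta>0$ such that, at late times, this derivative is at least $c$ whenever $m_{v+1}\le\eta$. The smallest coordinate is eventually below $\eta$. This has three consequences.

- In the order $m_v>m_{v+1}>m_{v-1}$, the ratio $m_{v+1}/m_v$ decays exponentially. Once $m_{v+1}\le\eta$, the ratio $m_{v-1}/m_{v+1}$ grows exponentially.
- In the order $m_v>m_{v-1}>m_{v+1}$, the ratio $m_{v-1}/m_v$ grows exponentially until it reaches one.
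- Every tie is crossed transversally, in the direction just described.

So each order lasts a finite time, and the lead passes from $v$ to $v-1$ forever. Let $v=v_j$ lead on $[\tau_j,\tau_{j+1}]$. The first two statements give, on this interval,
$$m_{v-1}+m_{v+1}\le Ce^{-c(\tau-\tau_j)}+Ce^{-c(\tau_{j+1}-\tau)}. \tag{B.16}$$
With $n_j=e^{\tau_j}$, Theorem 3(i) gives the claimed bound on $\pi_n(v_j)$.

*Step 4: durations and the exponent.* Put $\lambda_j=\tau_{j+1}-\tau_j$. On the $j$th interval, $\log m_v$ is bounded and $\int m_{v\pm1}=O(1)$ by (B.16). Equation (B.14) gives
$$\int_{\tau_j}^\tau m_v=\tau-\tau_j+O(1).$$
Over this interval, $\log m_{v+1}$ therefore falls from $O(1)$ to $-\lambda_j+O(1)$. Meanwhile $\log m_{v-1}$ rises by $\theta_v\lambda_j+O(1)$, from $-\lambda_{j-1}+O(1)$ to $O(1)$. Hence
$$\theta_{v_j}\lambda_j=\lambda_{j-1}+O(1).$$
Since $\min_um_u\to0$, we have $\lambda_j\to\infty$. Thus $\lambda_{j+3}/\lambda_j\to R$ and $\tau_{j+3}/\tau_j\to R$. This completes Part (i).

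By (5), $\kappa(n)$ equals, up to $o(1)$, the time average until $\log n$ of the step function with value $\kappa_{v_j}$ on $[\tau_j,\tau_{j+1}]$. When the lead of $v$ ends, the accumulated leading times of $v,v+1,v+2$ are asymptotically in the ratio $1:\theta_v:\theta_v\theta_{v+1}$. The average at these times tends to $\bar\kappa_v$. Between switches it is continuous and monotone, which gives the stated interval.

Finally, $\bar\kappa_v$ is a strict convex combination of $\bar\kappa_{v+1}$ and $\kappa_v$. So the $\bar\kappa_v$ coincide only if the $\kappa_v$ do. □

### B.6 Proof of Theorem 5

**Two types.** By (3),
$$(\log(x_1/x_2))'=\|a\|\varphi(x_1)+O(\tau e^{-\tau}),$$
where $\varphi(x_1)=(Ax)_1-(Ax)_2$ is affine. If $\varphi\equiv0$, then $x$ converges. Otherwise, nonconvergence would force $x_1$ to cross, infinitely often and in both directions, a compact subinterval of $(0,1)$ on which $\varphi\ne0$. This is impossible at late times. So $x\to x^\star$.

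Suppose that $x^{\star\top}Ax^\star=0$. Then $x^\star$ is a vertex, say the first, and $\alpha_{11}=0$. Assumption 1 gives $\varphi(1)=-\alpha_{21}<0$, contrary to $x_1\to1$. Hence $a$ is bounded by (B.5). Apply Theorem 3(i) if $x^\star$ is a vertex, and Theorem 3(ii) otherwise.

**Symmetric matrices.** Here $a$ is bounded, and
$$(x^\top Ax)'=2\|a\|\sum_vx_v\big[(Ax)_v-x^\top Ax\big]^2+O(\tau e^{-\tau}).$$
The sum is integrable and Lipschitz, so it tends to zero. At each limit point of $x$, the vector $Ax$ is therefore constant on the support of $x$. Nonzero principal minors allow at most one such point for each support. The limit set is finite and connected, so $x$ converges. Theorem 3(ii) completes Part (i).

**Bounds for cycles.** We claim that every $a_v$ is bounded away from zero. Otherwise, for large $M$, let $\tau_1$ be the first time that some $\log a_u$ equals $-M$. Since $F\ge\mathbf 1$, we have $\tau_1\ge M$. Put $\tau_0=\tau_1-M/2$.

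Lemma 1(c) gives $\|a\|\le CM$ on $[\tau_0,\tau_1]$. Since $(\log a_u)'\ge-1$, we also have $\int_{\tau_0}^{\tau_1}a_u\le1$. Whenever $t\ge\tau_0$ and $\int_t^{\tau_1}a_{v+1}\le1$, equation (3) gives
$$\log a_v(\tau)\le\log M+C-(\tau-t)\qquad\text{on }[t,\tau_1].$$
In turn, $\int_{t+\log M+C}^{\tau_1}a_v\le1$. Going once around the cycle yields
$$\log a_v(\tau_1)\le d(\log M+C)-M/2\qquad\text{for all }v.$$
This contradicts $\|a\|\ge c$ and proves the claim.

Lemma 1(c) now gives $a_v\asymp1$. Hence $\alpha_{v-1,v}U_v^*=\log(F_{v-1}^*/\rho)=\tau+O(1)$, and Theorem 3(i) proves Part (ii).

**Cycles of length at most four.** Put $m_v=\alpha_{v-1,v}a_v$ and $\Sigma=\sum_vm_v$. Then $(\log m_v)'=m_{v+1}-1+O(\tau e^{-\tau})$, and
$$\Big(\sum_v\log\frac{m_v}\Sigma\Big)'=\frac{\Psi}{\Sigma}+O(\tau e^{-\tau}),\qquad\Psi=\Sigma^2-d\sum_vm_vm_{v+1}.$$
For $d=2,3,4$, the form $\Psi$ equals, respectively,
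$$(m_1-m_2)^2,\qquad\tfrac12\sum_v(m_v-m_{v+1})^2,\qquad(m_1-m_2+m_3-m_4)^2.$$
The differentiated quantity is bounded, so $\Psi$ is integrable. It is also Lipschitz, so it tends to zero. For $d\le3$, this gives $m/\Sigma\to\mathbf 1/d$.

For $d=4$, every limit of time translates of $m$ is a positive solution of $m_v'=m_v(m_{v+1}-1)$ with $m_1+m_3\equiv m_2+m_4$. Differentiating this identity gives $(m_1-m_3)(m_2-m_4)\equiv0$. By analyticity one factor vanishes identically, and the equation then forces the other to vanish. So again $m/\Sigma\to\mathbf 1/d$. Theorem 3(ii) gives the stated limit of the shares.

**Cycles of length at least five.** We use the following theorem of Hofbauer, Mallet-Paret & Smith (1991). For $d\ge5$, the hypercycle equation
$$\dot y_v=y_v\Big(y_{v+1}-\sum_uy_uy_{u+1}\Big)$$
has a nonconstant, orbitally asymptotically stable periodic orbit in the interior of the simplex.

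Choose the vector of edge weights $(\alpha_{v-1,v})_v$ proportional to a point of this orbit. In the coordinates $y_v\propto\alpha_{v-1,v}e^{\xi_v}$, the field $f$ of (B.13) is a positive multiple of the hypercycle field. Thus $\xi=0$ lies on an asymptotically stable periodic orbit of $f$. Take a compact neighborhood $\mathcal N$ of this orbit that excludes the unique zero of $f$.

An asymptotically stable compact set is stable under uniformly small time-dependent perturbations, as one sees from a smooth Lyapunov function. For small $\Delta$, the value $\rho$ is large and $g=O(1/\rho)$ on $\mathcal N$. For all nearby edge weights and all small $\Delta$, the solution of (B.13) at $q=\rho$ therefore stays in $\mathcal N$, while the zero of the corresponding field $f$ stays outside it.

Any limit of $\xi$ would be a zero of $f$. Hence $\xi$ does not converge, and neither does $x$. By Theorem 3(ii), $\pi_n$ does not converge. □
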